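# High Exploration Rates in Q-learning: A Short Proof of a Theorem of den Boer, Meylahn and Schinkel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem that a duopoly of Q-learners with one-period memory has a single, non-collusive strategy-equilibrium when the exploration rate is high. As in the original, price sets are finite and each firm has a unique best price against a uniformly randomizing competitor. The proof consists of two inequalities read off from the Bellman equation. It also gives an explicit threshold that is valid for all discount factors at once.

JEL-codes: C73, L13. Keywords: collusion, Q-learning, exploration, Bellman equation

## 1 Introduction

Whether pricing algorithms can learn to collude has become a practical question for competition policy. Much of the debate goes back to Calvano et al. (2020), whose simulated Q-learning algorithms settle on supracompetitive prices and appear to punish price cuts. They do so only after hundreds of thousands of periods. To judge the risk that such algorithms pose, one needs to know where this delay comes from.

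Den Boer, Meylahn and Schinkel (2022) trace part of it to exploration. Their Theorem 1 concerns firms that choose from finitely many prices, remember one period, and have a unique best price against uniformly random pricing. It says that, for each discount factor, always charging that price is the only strategy-equilibrium if the exploration rate is close enough to one. Their proof represents the value of each strategy pair by a matrix inverse, derives a Lipschitz estimate in the exploration rate, optimizes over strategies, and compares the result with the case of full exploration. The error terms grow with the number of prices and contain the factor $1/(1-\delta)$, where $\delta$ is the discount factor. We know of no other proof.[^1]

In this paper we prove the theorem by subtracting two Q-values, twice. We first compare one price in two states, and then two prices in one state. No matrices, auxiliary value functions or continuity estimates are needed. Under the same assumptions, the argument gives a stronger conclusion: the threshold is explicit and does not depend on $\delta$, whereas the threshold supplied by the original estimates tends to one as $\delta$ does.

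Both steps have precedents. The first is the classical observation, associated with Doeblin, that a component shared by all transition distributions cancels in differences. In dynamic programming it appears as contraction in the span seminorm (Puterman, 1994, Section 6.6). The second step, and the payoff gap that it uses, follow the final comparison in den Boer, Meylahn and Schinkel (2022, Appendix C). Our contribution is to notice that the first step can replace all of their perturbation analysis. We prove both steps in full.

Other papers study related questions. For two actions, Usui and Ueda (2021) and Meylahn and Janssen (2022) find equilibria by solving the Bellman equations explicitly, and Meylahn and Schäfer (2026) examine the stability of these equilibria under constant exploration. Lambin (2024) attributes seemingly collusive outcomes to simultaneous experimentation. Sivachandran and Paleja (2026) give a lower bound on how much a policy must vary with past play in order to punish. That idea is close in spirit to the theorem, since exploration limits such variation.

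Section 2 sets out the model. Section 3 states the theorem and applies it to decreasing exploration rates, and Section 4 concludes. Appendix A computes the constants for the usual baseline market. Appendix B contains the proof, which does not depend on Appendix A.

[^1]: Theorem numbers and comparisons refer to the discussion paper of December 2022. We have not had access to the proofs in the later journal version. The discussion paper's other theorem, a regret bound for the benchmark algorithm Exp3, is not considered here.

## 2 Model and equilibrium concept

We use the model of den Boer, Meylahn and Schinkel (2022). In every period, each firm $i=\pm1$ picks a price from a finite set $\mathcal A_i$ with at least two elements. It earns $\pi_i(p,q)$ if it charges $p$ and its competitor charges $q$. Payoffs are discounted by a factor $\delta\in(0,1)$.

### 2.1 Strategy-equilibria

The *state* of firm $i$ is the previous period's price pair $s=(s_i,s_{-i})\in\mathcal A_i\times\mathcal A_{-i}$. A *strategy* $\sigma^{(i)}$ assigns a price in $\mathcal A_i$ to each state.

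Fix a firm $i$, a strategy $\sigma^{(-i)}$ of its competitor, and an exploration rate $\epsilon\in[0,1]$. In state $s$ the competitor draws a uniformly random price with probability $\epsilon$, and otherwise charges $q_s:=\sigma^{(-i)}(s_{-i},s_i)$. The value function $V$ of firm $i$ is defined by the Bellman equation[^2]

$$
V(s)=\max_{p\in\mathcal A_i}Q(s,p), \tag{1}
$$

where

$$
Q(s,p):=\frac{\epsilon}{|\mathcal A_{-i}|}\sum_{q\in\mathcal A_{-i}}\big\{\pi_i(p,q)+\delta V(p,q)\big\}+(1-\epsilon)\big\{\pi_i(p,q_s)+\delta V(p,q_s)\big\}. \tag{2}
$$

A strategy $\sigma^{(i)}$ is a *$(\delta,\epsilon)$-best-response* to $\sigma^{(-i)}$ if $\sigma^{(i)}(s)$ maximizes $Q(s,\cdot)$ in every state $s$. A *$(\delta,\epsilon)$-strategy-equilibrium* is a pair of strategies, each of which is a $(\delta,\epsilon)$-best-response to the other.

[^2]: The right-hand side of (1) is a $\delta$-contraction of $V$ in the maximum norm, so there is exactly one solution.

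### 2.2 Market environment

Write

$$
u_i(p):=\frac{1}{|\mathcal A_{-i}|}\sum_{q\in\mathcal A_{-i}}\pi_i(p,q)
$$

for the expected payoff of price $p$ against uniformly random pricing. The only assumption on payoffs is that, for each firm, *$u_i$ has a unique maximizer $p_i^*$ in $\mathcal A_i$*. Let $\sigma_i^*$ be the strategy that charges $p_i^*$ in every state. It never reacts to the competitor, so it neither rewards nor punishes, and in that sense it is non-collusive.

Den Boer, Meylahn and Schinkel state their theorem for a symmetric logit market, the *baseline parametrization*. They use this same uniqueness property to define their strategy $\sigma^*=\sigma_1^*=\sigma_{-1}^*$. We confirm the property in Appendix A.

Payoffs enter the result through two numbers:

$$
\kappa:=\min_{i=\pm1}\ \min_{p\in\mathcal A_i\setminus\{p_i^*\}}\big\{u_i(p_i^*)-u_i(p)\big\},
\qquad
L:=\pi_{\max}-\pi_{\min},
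$$

where $\pi_{\max}$ and $\pi_{\min}$ are the largest and smallest single-period payoffs over both firms and all feasible price pairs. Note that $0<\kappa\le L$.

## 3 Equilibria under frequent exploration

In this section we first state the result for a fixed exploration rate, and then convert its threshold into a number of periods.

### 3.1 Frequent exploration leaves a single equilibrium

A competitor who explores ignores the state. If it explores often, then no state can be much more valuable than any other, however patient the firm is. The firm therefore gains little from steering the state, and its best course is to charge the price that does best against random pricing. The following theorem, proved in Appendix B, makes this precise.

**Theorem 1** *Suppose that $u_1$ and $u_{-1}$ have unique maximizers, and let*

$$
\bar\epsilon:=\sqrt{\frac{L}{L+\kappa}}\in(0,1).
$$

*For all $\delta\in(0,1)$, all $\epsilon\in(\bar\epsilon,1]$ and $i=\pm1$, the strategy $\sigma_i^*$ is the unique $(\delta,\epsilon)$-best-response to every strategy of firm $-i$. In particular, $(\sigma_1^*,\sigma_{-1}^*)$ is a $(\delta,\epsilon)$-strategy-equilibrium, and there is no other.*

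Theorem 1 of den Boer, Meylahn and Schinkel (2022) asserts that for each $\delta\in(0,1)$ there is an $\epsilon(\delta)\in[0,1)$ such that the last conclusion holds for all $\epsilon\in(\epsilon(\delta),1]$. It follows by taking $\epsilon(\delta)=\bar\epsilon$.

The assumption of unique maximizers cannot be dropped. At $\epsilon=1$, expression (2) does not depend on $s$, so $V$ is constant. Every strategy that takes its values in $\arg\max u_i$ is then a best response, and a tie produces several equilibria.

### 3.2 The guaranteed delay does not depend on the discount factor

Calvano et al. (2020) use the exploration rate $\epsilon_t=\exp(-\beta t)$ in period $t$. For $\beta>0$ we have $\epsilon_t>\bar\epsilon$ exactly when

$$
t<\frac{1}{2\beta}\log\Big(1+\frac{\kappa}{L}\Big). \tag{3}
$$

Under the assumption of Theorem 1, no collusive $(\delta,\epsilon_t)$-strategy-equilibrium exists in these periods, whatever the value of $\delta$.

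In the baseline parametrization, numerical evaluation gives $\kappa\ge0.0012$ and $L\le0.34$ (Appendix A). At the representative value $\beta=4\times10^{-6}$, inequality (3) therefore holds for all $t\le440$. For comparison, den Boer, Meylahn and Schinkel (2022, Section 4.1) show that at $\delta=0.95$ the first 165 periods account for at least 99.9 percent of discounted profit.

## 4 Concluding remarks

Uniqueness of the strategy-equilibrium at high exploration rates rests on two facts. Exploration makes all states nearly equally valuable, and by assumption one price is strictly best against an exploring competitor. Each fact enters through one inequality. Neither symmetry nor the logit form of demand plays a role.

The threshold is sufficient, and in a given market it may be conservative. In the two-price example of den Boer, Meylahn and Schinkel it is about $0.89$, while their enumeration at $\delta=0.95$ finds collusive equilibria only below about $0.52$. Like the original theorem, our result concerns the equilibria defined by the Bellman equation at a given exploration rate. It does not describe the sample paths of the learning algorithm.

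# Appendix

## A Additional numerical results: the baseline parametrization

Den Boer, Meylahn and Schinkel report as a numerical fact that the best price against random pricing is unique in their baseline. In this section we confirm this and obtain the constants used in Section 3.2.

Both firms have payoff $(p-1)\,d(p,q)$, where

$$
d(p,q)=\frac{e^{4(2-p)}}{1+e^{4(2-p)}+e^{4(2-q)}},
$$

and both choose from the equally spaced prices $p_k\approx1.42772+0.038747\,k$, $k=0,\dots,14$. The extreme payoffs are $\pi_{\min}\approx0.0911$ and $\pi_{\max}\approx0.4270$, so $L\le0.34$. Write $u=u_1=u_{-1}$. To four decimals,

$$
u(p_3)=0.3126,\qquad u(p_4)=0.3139,\qquad u(p_5)=0.3122.
$$

The other twelve values need not be evaluated, because $u$ is unimodal on the interval $[p_0,p_{14}]$. To see this, fix a feasible $q$ and put $h=p-1$, $d=d(p,q)$ and $f(p)=hd$. From $\partial d/\partial p=-4d(1-d)$ we obtain

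$$
f''+2f'=2d\,(1-4g),\qquad g:=(1-d)(1-h+4hd).
$$

On the price range, $(h,d)\in[0.4,1]\times[0.09,0.83]$. Since $g$ is affine in $h$ and concave in $d$, its minimum over this rectangle is attained at a corner. All four corner values exceed $0.32$, so $f''+2f'<0$.

Averaging over $q$ shows that $e^{2p}u'(p)$ is strictly decreasing. By the three values above, it is positive somewhere in $(p_3,p_4)$ and negative somewhere in $(p_4,p_5)$. Hence $u$ increases on $[p_0,p_3]$ and decreases on $[p_5,p_{14}]$. The unique best feasible price is therefore $p_4\approx1.58271$, and $\kappa=u(p_4)-u(p_3)\ge0.0012$.

## B Proof of Theorem 1

Fix $\delta\in(0,1)$, $\epsilon\in(\bar\epsilon,1]$, a firm $i$, and any strategy of its competitor. Let $w:=\max V-\min V$.

*One price, two states.* Choose states $s$ and $s'$ at which $V$ is largest and smallest, respectively, and a price $p$ with $V(s)=Q(s,p)$. By (1), $V(s')\ge Q(s',p)$. The sum in (2) is the same in both states, so

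$$
w\le Q(s,p)-Q(s',p)\le(1-\epsilon)(L+\delta w)\le(1-\epsilon)(L+w).
$$

Rearranging gives $L+w\le L/\epsilon$.

*One state, two prices.* Now take any state $s$ and any price $p\ne p_i^*$. By (2), $Q(s,p)$ equals $\epsilon u_i(p)+(1-\epsilon)\pi_i(p,q_s)$ plus $\delta$ times a weighted average of values of $V$, and likewise for $p_i^*$. Two such averages differ by at most $w$, so

$$
\begin{aligned}
Q(s,p_i^*)-Q(s,p)&\ge\epsilon\kappa-(1-\epsilon)L-w\\
&=\epsilon(L+\kappa)-(L+w)\\
&\ge\epsilon(L+\kappa)-L/\epsilon\;>\;0,
\end{aligned}
$$

where the last step is the hypothesis $\epsilon^2>L/(L+\kappa)$.

Thus $p_i^*$ is the only maximizer of $Q(s,\cdot)$ in every state, and $\sigma_i^*$ is the unique best response to the competitor's strategy. As this holds for both firms and every competing strategy, $(\sigma_1^*,\sigma_{-1}^*)$ is the unique $(\delta,\epsilon)$-strategy-equilibrium. ∎
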